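# Covering the Set of Convex Tradeoff Surfaces

Claude

*Autonomous unpublished manuscript*

This paper determines how many bits are needed to describe the tradeoff surface of a convex problem with $k$ objectives to Hausdorff accuracy $\epsilon$. Bronshtein's theorem on convex bodies suggests $\epsilon^{-(k-1)/2}$, but this is correct only for $k=2$. The order is $\epsilon^{-1}\log(1/\epsilon)$ for $k=3$. For $k\ge4$ it is $\epsilon^{-(k-1)}$, the same as with no convexity at all. We then determine how much a regularization term of strength $\rho$ helps. For $k\ge 6$ the order becomes $\epsilon^{2-k}\log\min\{1/\rho,1/\epsilon\}+\epsilon^{3-k}\min\{1/\rho,1/\epsilon^2\}$. The corresponding bounds are tight for $k=2,3$ and tight up to logarithms for $k=4,5$.

## 1 Introduction

A multi-objective learner reports a set of undominated loss vectors, called its tradeoff surface. Bagherjeiran [2] introduced multi-objective multi-task learning and measured its convergence by the Hausdorff distance between tradeoff surfaces. The dissertation closes by observing that an analysis in this metric space would need a covering of the set of tradeoff surfaces. It does not estimate the size of such a covering.

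The algorithms in [2] are built on convex optimization, and for convex problems the size may appear to be known already. The surface is part of the boundary of a convex set, and bounded convex sets in $\mathbb R^k$ can be described with $O(\epsilon^{-(k-1)/2})$ bits [3]. However, nearby convex sets can have distant tradeoff surfaces. A description must also say which part of the boundary is undominated.

### 1.1 Goals

We ask whether convexity makes the set of tradeoff surfaces small and, where it does not, how much regularization is needed to make it smaller. To our knowledge, neither question has been studied.

### 1.2 Contributions

- **Convex objectives.** We find the order of the logarithm of the covering number for every $k$. From four objectives on, convexity gives no reduction.
- **Regularized objectives.** We find the joint dependence on the accuracy and the regularization strength, up to logarithms for $k=4,5$ and up to constants otherwise.
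- **Interpolated surfaces.** For $k\ge4$, a polytope may need $\epsilon^{-(k-1)}/\log(1/\epsilon)$ vertices, up to a constant, to reproduce a convex tradeoff surface. This is nearly the square of the number needed to reproduce a convex body.

### 1.3 Road map

The rest of this section gives an example and the definitions. Section 2 states the results and then proves them. Section 3 discusses related work, and Section 4 lists what remains open.

### 1.4 Example

Suppose that three clusters of tasks share two parameters $(t,z)\in[0,1]^2$ and have losses

$$f_1=t,\qquad f_2=z,\qquad f_3=\tfrac12(2-z)^2+\eta\,(a(z)-t)_+ .$$

Here $a:[0,1]\to[0,1]$ is any smooth function. For small $\eta>0$ all three losses are convex. Every point with $t>a(z)$ is dominated, and every point with $t=a(z)$ is efficient. The edge of the surface therefore traces the graph of $a$, although $a$ has almost no effect on the losses.

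### 1.5 Multi-Objective Optimization

Distances between objective vectors use the maximum norm $\|\cdot\|$, and distances between parameters use the Euclidean norm $\|\cdot\|_2$. We write $[k]=\{1,\dots,k\}$, and $\Delta$ for the set of nonnegative weight vectors that sum to one.

(1.1) **Definition**: The *tradeoff surface* $Y_N$ of a nonempty compact set $Y\subseteq\mathbb R^k$ consists of those $y\in Y$ for which no other $y'\in Y$ satisfies $y'\le y$ in every coordinate. We write $\mathcal A_k$ for the set of all $Y_N$ with $Y\subseteq[0,1]^k$.

(1.2) **Definition**: For $\rho\ge0$, the set $\mathcal S_k(\rho)$ consists of the surfaces $f(X)_N$ such that $X$ is a nonempty compact convex subset of some $\mathbb R^q$, each $f_i:X\to[0,1]$ is 1-Lipschitz, and each $f_i(w)-\frac\rho2\|w\|_2^2$ is convex.

For example, take the average hinge losses on $k$ classes or $k$ task clusters, with a common ridge term and bounded parameters. After rescaling, they have this form. The number of parameters $q$ is unrestricted.

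When $\rho=0$ the Lipschitz condition costs nothing. A continuous convex problem has the same surface as the identity map on the convex set $(f(X)+\mathbb R^k_+)\cap[0,1]^k$.

(1.3) **Definition**: The *entropy* $H(\epsilon,\mathcal S)$ is the logarithm of the smallest size of a subset of $\mathcal S$ that comes within Hausdorff distance $\epsilon$ of every member of $\mathcal S$.

Throughout, $k\ge2$ is fixed. The constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on $k$. Both $\epsilon$ and $\rho$ are assumed to be below a small positive constant that depends only on $k$.

## 2 Theory

### 2.1 Covering Number Results

#### 2.1.1 Convex Objectives

(2.1) **Theorem**: For every $k\ge2$ we have $H(\epsilon,\mathcal A_k)\asymp\epsilon^{1-k}$, while

$$H(\epsilon,\mathcal S_k(0))\asymp\begin{cases}\epsilon^{-1/2}&k=2,\\ \epsilon^{-1}\log(1/\epsilon)&k=3,\\ \epsilon^{1-k}&k\ge4.\end{cases}$$

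Proof: See Section 2.2.6.

#### 2.1.2 Regularized Objectives

(2.2) **Theorem**: Let $\rho>0$. Then $H(\epsilon,\mathcal S_2(\rho))\asymp\epsilon^{-1/2}$. For $k\ge3$, put

$$E(M)=\epsilon^{2-k}\log\min\Big\{\frac1\rho,\frac1\epsilon\Big\}+\epsilon^{3-k}\min\Big\{M,\frac1{\epsilon^2}\Big\}.$$

Then $c\,E(M_-)\le H(\epsilon,\mathcal S_k(\rho))\le C\,E(M_+)$, where:

| Objectives | $M_-$ | $M_+$ |
|---|---|---|
| $k=3$ | $0$ | $0$ |
| $k=4$ | $\rho^{-1/2}$ | $\rho^{-1/2}\log^2(1/\epsilon)$ |
| $k=5$ | $\rho^{-1}/\log^{3}(1/\epsilon)$ | $\rho^{-1}$ |
| $k\ge6$ | $\rho^{-1}$ | $\rho^{-1}$ |

Proof: See Section 2.2.5.

In particular, the entropy has order $\epsilon^{2-k}\log(1/\rho)$ whenever $k\ge3$ and $\rho\ge\epsilon$. For $k\ge4$, a ridge term of strength $\epsilon$ thus saves almost a factor of $1/\epsilon$. For $k\ge6$, a term of strength $\epsilon^2$ saves at most a constant factor.

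#### 2.1.3 Interpolated Surfaces

A common way to report a convex surface is to give finitely many points and take the undominated part of their convex hull. For the convex set itself, $O(\epsilon^{(1-k)/2})$ points suffice [4].

(2.3) **Corollary**: Let $k\ge4$. For each $\epsilon$ there is a surface in $\mathcal S_k(0)$ such that every finite set $V\subset\mathbb R^k$ with $(\operatorname{conv}V)_N$ within Hausdorff distance $\epsilon$ of it satisfies $|V|\ge c\,\epsilon^{1-k}/\log(1/\epsilon)$.

Proof: See Section 2.2.6.

### 2.2 Proof of Theorems

#### 2.2.1 Background

Multiplying $\epsilon$ or $\rho$ by a constant changes each stated rate by at most a constant factor. For a lower bound, it is therefore enough to construct surfaces at mutual distance at least $c\epsilon$. For an upper bound, it is enough to assign bit strings to problems so that equal strings imply distance at most $C\epsilon$. We encode an integer $n$ with $O(\log(2+|n|))$ self-delimiting bits.

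We use four published facts.

- **Convex functions** [3]. Convex functions on a fixed cube in $\mathbb R^d$, with fixed bounds on their values and Lipschitz constants, have entropy $O(\epsilon^{-d/2})$ in the supremum norm.
- **Objective weights** [7]. Every efficient point of a convex problem minimizes $\lambda\cdot f$ for some $\lambda\in\Delta$. A minimizer is efficient if it is unique or if all weights are positive. Every undominated point of a polytope is a minimizer for some positive weights.
- **Density** [1]. If $Y$ is compact and convex, the minimizers for positive weights are dense in $Y_N$.
- **Sign patterns** [15, 18]. A list of $s$ real polynomials of degree at most $D$ in $n\le s$ variables takes at most $(CDs/n)^n$ sign patterns in $\{-,0,+\}^s$.

The next lemma adapts the usual count of monotone subsets of a grid (see [12]).

(2.4) **Lemma**: $H(\epsilon,\mathcal A_k)\asymp\epsilon^{1-k}$.

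Proof: For the lower bound, take all nonempty subsets of a maximal $3\epsilon$-separated subset of $\Delta$.

For the upper bound, cover the unit cube by half-open cells of side $\epsilon$, indexed by $[n]^k$ with $n=O(1/\epsilon)$. Let $U$ be the upward closure of the set of cells that meet the surface. Each two-dimensional slice of $U$ is bounded by a staircase, so there are at most $(4^n)^{n^{k-2}}$ choices for $U$.

If cell $g$ meets the surface, then $g-(1,\dots,1)\notin U$. At most $kn^{k-1}$ cells of $U$ have this property, since there is at most one on each diagonal. We record one bit for each. □

#### 2.2.2 Slack in the Objectives

Fix a problem as in Definition 1.2 with $\rho>0$. For a nonempty $I\subseteq[k]$ and $x\in\mathbb R^k$, consider the scalarization of Pascoletti and Serafini [14]:

$$\phi_I(x)=\min_{w\in X}\max_{i\in I}\,\big(f_i(w)-x_i\big).$$

The minimizer is unique and hence efficient. Let $m_I(x)\in[0,1]^k$ be its full objective vector. The function $\phi_I$ is convex and 1-Lipschitz. Evaluating at the midpoint of two minimizers gives

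$$\frac\rho8\,\|m_I(x)-m_I(x')\|^2\le\frac{\phi_I(x)+\phi_I(x')}2-\phi_I\Big(\frac{x+x'}2\Big).\tag{2.5}$$

In particular, $m_I$ is continuous.

Let $P_I=\mathbb R^I/\mathbb R\mathbf 1$, with norm $|x|=\max_{i\in I}x_i-\min_{i\in I}x_i$. Its *grid* is the image of $\epsilon\mathbb Z^I$. The vector $m_I(x)$ depends only on the projection $\bar x$ of $x$ to $P_I$. We omit the subscript when $I=[k]$ and define, on $P$,

$$b(x)=x+\phi(x)\mathbf 1,\qquad \nu(x)=b(x)-m(x).$$

The *slack* $\nu(x)$ is continuous and nonnegative, and it always has a zero coordinate. Put

$$S=\{\nu=0\},\qquad D_i=\{\nu_i>0\},\qquad G_Z=\{\operatorname{supp}\nu=Z\}\quad(Z\subsetneq[k]).$$

(2.6) **Lemma**:

1. The surface is $b(S)$, and $|x|\le1$ on $S$. Moreover, $\|b(x)-b(x')\|\le|x-x'|$ on $P$.
2. If $x\in G_Z$ and $I=[k]\setminus Z$, then $m(x)=m_I(x)$. Also, $x+v\in G_Z$ for every $v\ge0$ supported in $Z$.
3. With $I=[k]\setminus\{i\}$, we have $D_i=\{x: x_i>m_I(x)_i-\phi_I(x)\}$.

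Proof: If $\nu(x)=0$, then $b(x)=m(x)$ is undominated. If $y$ is undominated, then $\phi(y)\le0$, so $m(y)\le b(y)\le y$ and equality holds throughout. The Lipschitz bound holds because $\phi(x')-\phi(x)$ lies between the smallest and largest coordinates of $x-x'$.

Suppose that $\nu_i(x)>0$ for all $i\notin I$. These objectives are inactive near the minimizer, so by convexity dropping them changes neither the minimizer nor the value. Conversely, suppose that $m_I(x)_i-x_i\le\phi_I(x)$ for all $i\notin I$. Then the minimizer for $I$ also solves the full problem, with the same value. Parts 2 and 3 follow from these two observations. □

For a grid point $\bar g$ of $P_I$, let $\omega_I(\bar g)\le1$ be the diameter of $\{m_I(\bar x):|\bar x-\bar g|\le2\epsilon\}$. It is zero if $|I|=1$.

(2.7) **Lemma**: If $d=|I|-1\ge1$, then $\sum_{|\bar g|\le3}\omega_I(\bar g)^2\le C\epsilon^{2-d}/\rho$.

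Proof: Identify $P_I$ with $\mathbb R^d$ by setting one coordinate to zero, and let $h=2d\epsilon$. The ball of radius $2\epsilon$ about $\bar g$ lies in the convex hull of the points $\bar g\pm he_j$.

Subtract from $\phi_I$ a supporting affine function at $\bar g$. The difference is convex and nonnegative, so on this hull it is at most the sum of its values at the vertices. By (2.5),

$$\frac\rho8\,\omega_I(\bar g)^2\le\sum_{j=1}^d\big[\phi_I(\bar g+he_j)+\phi_I(\bar g-he_j)-2\phi_I(\bar g)\big].$$

Along a grid line in direction $e_j$, the $j$th terms telescope to $O(\epsilon)$, since $\phi_I$ is Lipschitz. There are $O(\epsilon^{1-d})$ such lines. □

The next lemma limits the ways in which a region can avoid the surface. Either one objective has slack throughout the region, or the slack is not much larger than its own variation.

(2.8) **Lemma**: Let $K\subseteq P$ be connected, disjoint from $S$, and contained in no $D_i$. Then there are $Z$ with $2\le|Z|\le k-1$ and $x,x'\in K\cap G_Z$ such that, for $I=[k]\setminus Z$,

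$$|x-m_I(x)|\le C\big(|x-x'|+\|m_I(x)-m_I(x')\|\big).$$

Proof: The map $\theta=\nu/\|\nu\|$ is continuous on $K$. Choose $i$ so that $\theta_i=1$ somewhere on $K$. Since $K\not\subseteq D_i$, the function $\theta_i$ takes every value in $[0,1]$.

Choose points where it takes the values $j/(2^k+1)$ for $1\le j\le2^k$. At each of them, the support of $\nu$ has at least two elements. Two of them, $x$ and $x'$, have the same support $Z$. Then

$$\frac1{2^k+1}\le\|\theta(x)-\theta(x')\|\le\frac{2\|\nu(x)-\nu(x')\|}{\|\nu(x)\|}.$$

At both points $\nu=b-m_I$, by Lemma 2.6. The claim follows from $|x-m_I(x)|\le\|\nu(x)\|$ and the Lipschitz bound on $b$. □

#### 2.2.3 Upper Bounds

From now on we consider the grid points $g$ of $P$ with $|g|\le2$. Let $B(g)$ be the closed ball of radius $\epsilon$ about $g$. These balls cover the unit ball. We call $g$:

- *empty* if $B(g)\cap S=\emptyset$;
- *$i$-covered* if $B(g)\subseteq D_i$;
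- *mixed* if it is empty but not $i$-covered for any $i$.

By Lemma 2.6, the set of empty points and an $\epsilon$-approximation of $\phi$ together determine the surface to within $C\epsilon$. The approximation of $\phi$ costs $O(\epsilon^{(1-k)/2})$ bits [3]. It remains to encode the empty points.

For $k=2$, the sets $D_i$ are half-lines, and by Lemma 2.8 there are no mixed points. So $O(\log(1/\epsilon))$ further bits suffice.

(2.9) **Lemma**: Let $k\ge3$. The empty points can be encoded with

$$C\epsilon^{2-k}\log\min\{1/\rho,1/\epsilon\}+C\epsilon^{3-k}/\rho$$

bits. The first term alone suffices for the covered points, and for $k=3$ it suffices for all empty points.

Proof: Fix $i$, let $I=[k]\setminus\{i\}$, and represent $P$ by setting one coordinate in $I$ to zero. By Lemma 2.6, $D_i=\{x_i>\alpha(\bar x)\}$ with $\alpha=(m_I)_i-\phi_I$. The $i$-covered points over $\bar g$ are therefore those with $g_i\ge\tau(\bar g)$, where $\tau(\bar g)\in\epsilon\mathbb Z$ and

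$$\alpha(\bar g)<\tau(\bar g)\le\max_{|\bar x-\bar g|\le\epsilon}\alpha(\bar x)+2\epsilon.$$

Thresholds at neighboring grid points differ by at most $\omega_I(\bar g)+C\epsilon$. In each row of the grid of $P_I$, record the first threshold and then the successive differences. The cost is at most

$$C\epsilon^{3-k}\log(1/\epsilon)+C\sum_{\bar g}\log\big(2+\omega_I(\bar g)/\epsilon\big).$$

The sum has order $\epsilon^{2-k}$ terms. By Lemma 2.7, the average of $(\omega_I/\epsilon)^2$ is at most $C\min\{1/\rho,1/\epsilon^2\}$. Jensen's inequality now gives the first term of the claim.

Next let $g$ be mixed, and apply Lemma 2.8 to $B(g)$. For some $Z$ with $2\le|Z|\le k-1$ and complement $I$,

$$|g-m_I(\bar g)|\le C\big(\epsilon+\omega_I(\bar g)\big).$$

For fixed $Z$ and $\bar g$, the grid points over $\bar g$ form a translate of a lattice of rank $|Z|$. Those that satisfy the inequality lie in a ball containing at most $C(1+\omega_I(\bar g)/\epsilon)^{|Z|}$ points of this lattice. Record the ball with $O(\log(1/\epsilon))$ bits, and record one bit for each of these points.

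There are $O(\epsilon^{3-k})$ balls, so naming them costs $O(\epsilon^{2-k})$ bits. With $d=k-1-|Z|$, the number of remaining bits for $Z$ is at most

$$C\epsilon^{2-|Z|}\sum_{\bar g}\Big(1+\frac{\omega_I(\bar g)^2}{\epsilon^2}\Big)\le\frac{C\epsilon^{2-|Z|-d}}\rho=\frac{C\epsilon^{3-k}}\rho .$$

When $k=3$ we have $|I|=1$ and $\omega_I=0$, so there are only $O(1)$ such bits. □

#### 2.2.4 Four Objectives

With four objectives, dropping two of them leaves a curve of solutions. We charge the mixed points to the length of this curve.

(2.10) **Lemma**: For $k=4$, the empty points can be encoded with

$$C\epsilon^{-2}\log(1/\epsilon)+C\rho^{-1/2}\epsilon^{-1}\log^2(1/\epsilon)$$

bits.

Proof: The covered points are handled by Lemma 2.9.

*Exceptional points.* Call $g$ exceptional if $B(g)$ meets both $G_Z$ and $G_{Z'}$ for some $Z\ne Z'$ with $|Z\cup Z'|\ge3$. Fix such a pair. Let $\mathcal K\subseteq P$ be the cone of differences $v-v'$, where $v,v'\ge0$ are supported in $Z$ and $Z'$ respectively.

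The sets $G_Z$ and $G_{Z'}$ are disjoint. By Lemma 2.6, it follows that $x'-x\notin\mathcal K$ for all $x\in G_Z$ and $x'\in G_{Z'}$.

Any three coordinate vectors span $P$, so $\mathcal K$ has an interior. Choose a nonzero grid vector $u$ with $|u|=O(\epsilon)$ whose closed $2\epsilon$-neighborhood lies in $\mathcal K$. The same holds for its positive integer multiples. Each progression $g+\mathbb Zu$ then contains at most one point that is exceptional for this pair. Hence there are $O(\epsilon^{-2})$ exceptional points, and we list the empty ones.

If $g$ is mixed, some support $Z$ with $|Z|\ge2$ occurs on $B(g)$, and so does a different support. If $g$ is also not exceptional, then $|Z|=2$ and every support on $B(g)$ is contained in $Z$. We treat the six pairs separately, so let $Z=\{1,2\}$ and $I=\{3,4\}$.

*A hierarchy of intervals.* Write $m_I(x)=\gamma(x_3-x_4)$. By Lemma 2.7 and the Cauchy–Schwarz inequality, a polygon inscribed in $\gamma$ over a grid in $[-3,3]$ has length at most $C\rho^{-1/2}$. The mesh can be arbitrarily small, so the same bound holds for the length of $\gamma$ on $[-3,3]$.

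Fix a value $s$ of $g_3-g_4$, and let $W=[s-\epsilon,s+\epsilon]$. Divide $W$ into $N_s$ closed intervals, on each of which $\gamma$ has length at most $\epsilon$. We can take each $N_s$ to be a power of two, with

$$\sum_sN_s\le C\rho^{-1/2}/\epsilon.$$

Merge adjacent intervals in pairs to form a binary tree with root $W$. At height $h$ there are $N_s2^{-h}$ intervals, each of $\gamma$-length at most $2^h\epsilon$.

For an interval $J$ of height $h$, let $K(g,J)=\{x\in B(g):x_3-x_4\in J\}$, which is convex. Say that $g$ is *near* $J$ if $|g-\gamma(s')|\le C_02^h\epsilon$ for some $s'\in J$. Choose the constant $C_0$ large. By Lemma 2.8, each of the mixed points under consideration is either near $J$ or has $K(g,J)$ contained in $D_1$ or in $D_2$. In particular, it is near the root.

*The code.* Record $N_s$, and list the empty points that are near a leaf. There are $O(N_s)$ of these.

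For each non-root interval $J$ and each $i\in\{1,2\}$, take the grid lines in direction $e_i$ that lie in the plane $g_3-g_4=s$ and contain a point near the parent of $J$. On each line, record the first point $g$, if any, with $K(g,J)\subseteq D_i$. All later points on the line have the same property, by Lemma 2.6.

The decoder declares $g$ empty if it is listed, or if $W$ is a union of intervals $J$ for which the record shows that $K(g,J)$ lies in $D_1$ or in $D_2$. This test uses the tree but not the endpoints of the intervals, and every such declaration is correct.

Conversely, suppose that one of our mixed points is near no leaf. On each path down from the root, take the first interval that it is not near. The point is near the parent of that interval, so the record certifies the interval. These intervals cover $W$.

An interval of height $h$ uses $O(\min\{2^h,1/\epsilon\})$ lines. The number of recorded points for $s$ is therefore at most

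$$C\sum_hN_s2^{-h}\min\{2^h,1/\epsilon\}\le CN_s\log(1/\epsilon).$$

Each costs $O(\log(1/\epsilon))$ bits. Summing over $s$ proves the lemma. □

#### 2.2.5 Lower Bounds

We extend the example of Section 1.4 to several hinge terms. Their weights decrease geometrically, which forces an efficient point to remove them in order.

Let $p\in\{1,2\}$ and $d=k-1-p\ge1$. For $1\le j\le n$, choose a coordinate vector $v_j\in\mathbb R^p$ and positive numbers $A_j,\sigma_j,\eta_j$. Choose also a smooth function $a_j:[0,1]^d\to[0,A_j]$ that vanishes near the boundary.

(2.11) **Assumption**:

1. $\sum_jA_j\le2$ and $\sum_j\sigma_j^2\le2$.
2. $\eta_1\le1$, $\;\eta_j\ge\frac32\eta_{j+1}$, and $\eta_j\ge20k\rho A_j/\sigma_j^2$.
3. $\sum_j\eta_j\|\nabla^2a_j(z)\|_{\rm op}\le1$ for every $z$.

The parameter is $w=(t_1/\sigma_1,\dots,t_n/\sigma_n,z)$, where $0\le t_j\le A_j$ and $z\in[0,1]^d$. Put $\xi=\sum_jt_jv_j$ and $r=\frac\rho2\|w\|_2^2$. The objectives are

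$$\begin{aligned}f_i&=\textstyle\sum_jt_j+\xi_i/10+r&&(1\le i\le p),\\ f_{p+i}&=z_i+r&&(1\le i\le d),\\ f_k&=\tfrac12\textstyle\sum_i(2-z_i)^2+\sum_j\eta_j\,(a_j(z)-t_j)_++r.\end{aligned}$$

Let $\Gamma(z)\subset\mathbb R^p$ be the polygonal path that starts at $0$ and takes the steps $a_1(z)v_1,\dots,a_n(z)v_n$ in order.

(2.12) **Lemma**: Under Assumption 2.11:

1. After the objectives are divided by a constant $C$, the surface belongs to $\mathcal S_k(\rho/C)$.
2. Every efficient point has $\xi\in\Gamma(z)$.
3. If all $a_j$ are constant near an interior point $z$, then the point with $t_j=a_j(z)$ for all $j$ is efficient.
4. If two such problems $f,f'$ differ only in the functions $a_j$, then
$$\|f(w)-f'(w')\|\ge c\,\|(\xi,z)-(\xi',z')\|-\textstyle\sum_j\eta_jA_j.$$

Proof: *Part 1.* The hinge sum is the maximum over $J\subseteq[n]$ of $\sum_{j\in J}\eta_j(a_j(z)-t_j)$. Each of these functions has Hessian of norm at most one, so $f_k-r$ is convex. Each also has zero $z$-gradient on the boundary, so the hinge sum is 1-Lipschitz in every $z_i$. The first two conditions of the assumption bound the values and the Lipschitz constants of the remaining terms.

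*Part 2.* An efficient point minimizes $\lambda\cdot f$ for some $\lambda\in\Delta$. Put $\mu=\sum_{i\le p}\lambda_i$. With $z$ fixed, $t_j$ minimizes

$$\mu_jt+\lambda_k\eta_j(a_j(z)-t)_++\frac{\rho t^2}{2\sigma_j^2}$$

over $[0,A_j]$, for some $\mu_j\in[\mu,1.1\mu]$. Thus $t_j\le a_j(z)$.

Suppose that $t_j<a_j(z)$ and $t_l>0$ for some $j<l$. From $t_l>0$ we get $\mu<\lambda_k\eta_l\le\lambda_k$, and $z$ is interior because $a_l(z)>0$. Decreasing $z_i$ cannot improve $\lambda\cdot f$, so $\lambda_{p+i}\le3\lambda_k$. Hence $\lambda_k\ge1/(3k)$. From $t_j<a_j(z)$ we then get

$$\lambda_k\eta_j\le1.1\mu+\frac{\rho A_j}{\sigma_j^2}\le\Big(1.1\cdot\frac23+\frac3{20}\Big)\lambda_k\eta_j<\lambda_k\eta_j,$$

a contradiction. So all the steps after the first incomplete one are zero, which means that $\xi\in\Gamma(z)$.

*Part 3.* Choose $\lambda_i=0$ for $i\le p$ and $\lambda_{p+i}=\lambda_k(2-z_i)-\rho z_i$, with $\lambda_k$ chosen so that the weights sum to one. Then $\lambda_k\ge1/(2k)$, and $\lambda\in\Delta$ because $\rho$ is small.

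Near the given point, $\lambda\cdot f$ separates in $t$ and $z$. It is stationary in $z$. Each $t_j=a_j(z)$ is optimal, since $\lambda_k\eta_j\ge\rho A_j/\sigma_j^2$. A local minimizer of a strongly convex function is its unique minimizer, so the point is efficient.

*Part 4.* The first $k-1$ objectives are the sum of three terms. The first is a fixed invertible linear function of $(\xi,z)$. The second is $\frac\rho2\|z\|_2^2$, whose Lipschitz constant is $O(\rho)$. The third is the part of $r$ that involves $t$, which lies in $[0,\sum_j\eta_jA_j]$. □

In the next two lemmas, divide $[0,1]^d$ into cubes $Q$ of side $\delta\asymp\epsilon$. The *middle* of $Q$ is the concentric cube of side $\delta/2$. We use the fact that a smooth cutoff across a cubical shell of thickness $h$ can be chosen with Hessian $O(h^{-2})$.

(2.13) **Lemma**: For $k\ge3$, $H(\epsilon,\mathcal S_k(\rho))\ge c\,\epsilon^{2-k}\log\min\{1/\rho,1/\epsilon\}$.

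Proof: Take $p=n=\sigma_1=1$, $\;M=\lfloor\min\{c\rho^{-1/2},1/\delta\}\rfloor$, $\;A_1=M\delta$, and $\eta_1=20k\rho A_1$. In each $Q$, let $a_1$ be a bump that takes its maximum $h_Q$ on the whole middle, where $h_Q\in\{0,\delta,\dots,M\delta\}$ is arbitrary. Since $\eta_1A_1\le20kc^2\delta^2$, Assumption 2.11 holds for small $c$.

Suppose that two choices have $h_Q>h'_Q$. In the first problem, $\xi=h_Q$ is efficient at the center of $Q$. In the second, every efficient point over $Q$ has $\xi\le h_Q-\delta$. By Lemma 2.12, the two surfaces are at distance at least a constant times $\delta$. There are $(M+1)^{\delta^{2-k}}$ choices. □

With $p=2$ the path can turn corners. It can then reach the center of any cell of a planar grid without passing near the center of another. We arrange many such paths in nested cubes, following the idea of Kaufman's map of a cube onto a square [11].

(2.14) **Lemma**: For $k\ge4$, $H(\epsilon,\mathcal S_k(\rho))\ge c\,\epsilon^{3-k}\min\{M_-,\epsilon^{-2}\}$.

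Proof: Take $p=2$ and $d=k-3$. Let $\beta=16$ if $d=1$, $\beta=4$ if $d=2$, and $\beta=3$ if $d\ge3$. In each case $\beta^d\ge16$. Let $\kappa=(\beta/4)^{2/3}$ and $V_L=\sum_{l=1}^L\kappa^l$. Choose the largest integer $L$ such that

$$4^{L-1}\delta\le1\qquad\text{and}\qquad\rho\,16^LV_L^3\le c_1,\tag{2.15}$$

where $c_1$ is a small constant. Since $\rho$ is small, $L\ge1$. In the three cases, $V_L^3$ has order $16^L$, $L^3$ and $1$ respectively. Hence $16^{L-1}\ge c\min\{M_-,\epsilon^{-2}\}$.

*Marks.* A mark is the center of one of the $16^{L-1}$ cells of side $\delta$ in the square $[0,4^{L-1}\delta]^2$. Put $s_l=4^{L-1-l}\delta$. Each mark is uniquely of the form $\sum_{l=1}^Ls_l(u_l,u_l')$, with digits in $\{0,1,2,3\}$ and last pair $(2,2)$.

For every $Q$, select an arbitrary set of marks. The prefixes of their digit sequences form a tree of depth at most $L$, in which each node has at most 16 children.

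*Weights.* Let $n=2L$. At level $l$, set

$$v_{2l-1}=e_1,\quad v_{2l}=e_2,\quad A_{2l-1}=A_{2l}=3s_l,\quad\sigma_{2l-1}^2=\sigma_{2l}^2=\kappa^l/V_L,$$

$$\eta_{2l}=20k\rho A_{2l}/\sigma_{2l}^2,\qquad\eta_{2l-1}=\tfrac32\eta_{2l}.$$

The first condition of Assumption 2.11 holds, and $\eta_{2l}/\eta_{2l+1}=8\kappa/3>3/2$.

*Nested cubes.* Put $h_l=C_1(\eta_{2l}A_{2l})^{1/2}$ for a large constant $C_1$. Give each node of depth $l$ a cube in $\mathbb R^d$, consisting of a core surrounded by two shells of thickness $h_l$. At depth $L$ the core has side $h_L$. At smaller depths the side of the core is $\beta$ times the side of a child's cube. The children's cubes then fit inside the core with disjoint interiors.

The root needs only a core, whose side is at most

$$5\sum_{l=1}^L\beta^lh_l\le C\sqrt\rho\,\delta\,4^LV_L^{1/2}\sum_{l=1}^L(\beta/4)^l\kappa^{-l/2}=C\sqrt\rho\,\delta\,4^LV_L^{3/2}\le\frac\delta2.$$

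The last step uses (2.15), with $c_1$ chosen after $C_1$. Place the root in the middle of $Q$. The same estimate gives $\sum_j\eta_jA_j\le\delta^2$. Since $A_1\ge3\delta/4$, it also gives $\eta_1\le1$.

*The functions.* Consider a node of depth $l$ whose last digit pair is $(u,u')$. Let $a_{2l-1}$ rise from $0$ to $us_l$ across its outer shell and stay constant further inside. Let $a_{2l}$ rise from $0$ to $u's_l$ across its inner shell and stay constant on its core. Both functions vanish outside the cubes of depth $l$. All shells have disjoint interiors, so the third condition of Assumption 2.11 holds when $C_1$ is large.

*Separation.* Wherever $a_j(z)\ne0$, every earlier step has its full length. The full lengths of the first $2L-2$ steps are multiples of $\delta$. Hence $\Gamma(z)$ runs along the lines of the $\delta$-grid through step $2L-1$. Its last step, if present, lies in the cell of a selected mark.

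For $z\in Q$, the path therefore stays at distance at least $\delta/2$ from every mark not selected for $Q$. On the other hand, take $z$ at the center of the core of a selected leaf. All $a_j$ are constant near $z$, and $\Gamma(z)$ ends at the corresponding mark.

Suppose that a mark is selected for $Q$ in one problem but not in another. By Lemma 2.12, the first problem has an efficient pair $(\xi,z)$ at distance at least $\delta/4$ from all efficient pairs of the second. Their surfaces are thus at distance at least $c\delta$. There are $2^{16^{L-1}\delta^{-d}}$ selections. □

**Proof of Theorem 2.2**

For $k\ge3$, the lower bound follows from Lemmas 2.13 and 2.14. Lemmas 2.4 and 2.9 give the upper bound for $k=3$ and $k\ge5$. They also give it for $k=4$ when $\rho\ge\epsilon$. For $k=4$ and $\rho<\epsilon$, use Lemmas 2.4 and 2.10.

For $k=2$, the upper bound was proved in Section 2.2.3. For the lower bound, use the standard bump construction on $z\in[0,1]$:

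$$f_1=z+\tfrac\rho2z^2,\qquad f_2=\tfrac12(2-z)^2+\psi(z)+\tfrac\rho2z^2.$$

Here $\psi$ is the sum of any subset of $\lfloor\epsilon^{-1/2}\rfloor$ disjoint bumps of height $c\epsilon$, chosen so that $|\psi''|\le1$ and $|\psi'|\le1/2$. The first objective increases and the second decreases, so every $z$ is efficient. The surfaces are graphs of uniformly Lipschitz functions, and distinct ones differ by $c\epsilon$ somewhere. Rescaling by a constant completes the proof. □

#### 2.2.6 Removing the Regularization

(2.16) **Lemma**: Every surface in $\mathcal S_k(0)$ is a Hausdorff limit of surfaces in $\bigcup_{\rho>0}\mathcal S_k(\rho)$.

Proof: Write the surface as $Y_N$, with $Y\subseteq[0,1]^k$ compact and convex. For $\tau,\eta>0$, define on $Y$

$$f_i(y)=\frac{y_i+\tau\sum_jy_j+\eta\|y\|_2^2}{1+k\tau+2k\eta}.$$

These objectives satisfy Definition 1.2 for some $\rho>0$, and $f$ tends uniformly to the identity as $\tau,\eta\to0$. The efficient points are the minimizers of $(\lambda+\tau\mathbf 1)\cdot y+\eta\|y\|_2^2$ for $\lambda\in\Delta$.

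By density, $Y_N$ has a finite $\epsilon$-net of points $y$, each of which is a minimizer for a positive weight vector $\mu\in\Delta$. If $\tau+2\eta\le\min_i\mu_i$, there is $\lambda\in\Delta$ such that $\lambda+\tau\mathbf 1+2\eta y$ is a positive multiple of $\mu$. Thus the whole net is efficient for $f$ when $\tau$ and $\eta$ are small.

Now fix such a $\tau$ and let $\eta\to0$. Every limit of efficient points is a minimizer for positive weights, and so lies in $Y_N$. By compactness, all efficient points are within $\epsilon$ of $Y_N$ for small $\eta$. □

**Proof of Theorem 2.1**

The claim about $\mathcal A_k$ is Lemma 2.4, which also gives the upper bound for $k\ge4$. The sets $\mathcal S_k(\rho)$ grow as $\rho$ decreases, so the lower bounds follow from Theorem 2.2 with $\rho=\epsilon^5$.

For $k=2,3$, take any finite separated family in $\mathcal S_k(0)$. By Lemma 2.16, it can be approximated arbitrarily well within a single $\mathcal S_k(\rho)$. The upper bounds of Theorem 2.2 hold uniformly in $\rho$, so they limit the size of the family. □

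**Proof of Corollary 2.3**

We count configurations as in [9]. Suppose that $N\le\epsilon^{-k}$ points suffice for every surface. Triangulate $[-1,2]^k$ into $O(\epsilon^{-k})$ simplices of diameter at most $\epsilon$. The list of simplices that meet $(\operatorname{conv}V)_N$ determines the approximated surface to within $3\epsilon$.

Form the vectors $(v,1)$ for $v\in V$, the vectors $(u,1)$ for the vertices $u$ of the triangulation, and the vectors $(e_i,0)$. The signs of their maximal minors determine their oriented matroid. That is, they determine the sign patterns of all linear functionals on these vectors and of all linear dependencies among them.

The functionals tell us which subsets of $V$ are the sets of minimizers for positive weights. The convex hulls of these subsets make up $(\operatorname{conv}V)_N$. The dependencies tell us which simplices these hulls meet.

There are $\epsilon^{-O(1)}$ minors, each of degree at most $k+1$ in the $kN$ coordinates of $V$. The bound on sign patterns gives $H(3\epsilon,\mathcal S_k(0))\le CN\log(1/\epsilon)$. The claim now follows from Theorem 2.1. □

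### 2.3 Discussion

The two terms of Theorem 2.2 count different features. The first counts the edges of the surface, where one objective begins to have slack. The second counts gaps in the surface that no single objective accounts for.

Lemma 2.8 confines these gaps to the neighborhood of solutions of problems in which at least two objectives have been dropped. With two dropped, such a solution depends on $k-3$ coordinates, and by Lemma 2.7 its average speed is $O(\rho^{-1/2})$. For $k=3$ it cannot move. For $k=4$ it traces a curve through about $\rho^{-1/2}$ cells while its argument crosses one cell. With more coordinates, it can reach nearly all of a planar patch of $\rho^{-1}$ cells. This accounts for the table in Theorem 2.2.

## 3 Related Work

### 3.1 Entropy of Convex Sets

Dudley [6] and Bronshtein [3] determined the entropy of convex bodies. Later work treats convex functions under other norms and on other domains [8, 10]. These results apply to the set of loss vectors that a convex problem can attain or exceed. They determine our answer for $k=2$. For $k\ge3$ the undominated part requires strictly more bits, and for $k\ge4$ this remains true even at a fixed $\rho>0$.

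### 3.2 Stability and Generalization

The discontinuity of undominated sets under perturbation is classical [16]. Súkeník and Lampert [17] showed that an empirically efficient hypothesis can be far from every truly efficient one, even when each objective generalizes. The passage from loss bounds to Hausdorff bounds in Section 2.1.1 of [2] therefore needs further assumptions. These works establish that the instability occurs. Our results measure how many different surfaces it can produce.

### 3.3 Approximating One Surface

Papadimitriou and Yannakakis [13] bound the number of points needed to approximately dominate a given surface. Compton et al. [5] obtain improved bounds under convexity. Wegel et al. [19] use coverings of a single Pareto front to bound the risk on a new task. These coverings consist of points on one surface, whereas ours consist of whole surfaces. Approximate domination also does not reveal which tradeoffs are efficient, and Corollary 2.3 shows that this additional information is expensive.

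## 4 Conclusion

Convexity reduces the order of the entropy of tradeoff surfaces for two or three objectives, but not for four or more. Regularization lowers the exponent from $k-1$ to $k-2$, and Theorem 2.2 describes the transition.

### 4.1 Limitations

For $k=4$ and $k=5$, the bounds of Theorem 2.2 differ by logarithmic factors over an intermediate range of $\rho$. They agree up to constants when $\rho\ge\epsilon$ or $\rho\le\epsilon^4$.

We have not tracked how the constants depend on $k$. The results are worst-case statements about the set of surfaces, and they do not by themselves give a sample complexity.

### 4.2 Future Work

The first open problem is to close the two logarithmic gaps. A second is to determine the entropy when the number of parameters is fixed, since our sharpest regularized construction uses a number of parameters that grows logarithmically.
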